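# How Many Fully Symmetric Sets Does Bayesian Cubature Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian cubature on a union of $J$ fully symmetric sets requires a linear system of order $J$ only, however large the number $N$ of points. This article asks how large $J$ must be in high dimension $m$, and what a small $J$ costs in $N$. We treat product measures and product kernels under mild regularity conditions. A number of sets independent of $m$ removes any prescribed fraction of the prior variance if and only if a univariate operator has a spectral gap, and every non-negative kernel has this gap. For each $J$ we find the exact limit of the optimal relative variance as $m\to\infty$. It equals the optimum over $J$ unconstrained points for an explicit Gaussian kernel in infinitely many variables. For product Matérn kernels of Sobolev order $r$, the least possible $N^{1/m}$ has exact order $m^{1/(2r)}$ when $J$ is fixed and $m^{2/(4r+1)}$ when the weights are non-negative. It is bounded when neither restriction is imposed.

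**Keywords:** probabilistic numerics · numerical integration · fully symmetric sets · tractability · permanents

## 1 Introduction

Let $\nu$ be a probability measure on $M\subset\mathbb R^m$, and suppose that
$$I(f^\dagger):=\int_M f^\dagger(x)\,\mathrm d\nu(x)$$
is to be estimated from $N$ values of $f^\dagger$. Bayesian cubature [13, 20] places a Gaussian process prior on the integrand and returns the posterior law of the integral; see [2, 15] for surveys. Its weights solve a dense linear system of order $N$. Karvonen and Särkkä [11] showed that the order drops to $J$ when the points form $J$ *fully symmetric sets*, that is, orbits under coordinate permutations and sign changes. The cost is then $\mathcal O(J^3+JN)$. Karvonen, Särkkä and Oates [12] extended this reduction to Bayes–Sard and multi-output cubature.

The reduction is valuable when $J$ is small. In [12] it is reported to be at most a few hundred in typical use, but the sets are chosen heuristically and their optimal choice is described as apparently intractable. We therefore ask: *how many fully symmetric sets are needed to remove a given fraction of the prior variance in high dimension, and how many points must they contain?*

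For exactness on polynomials of fixed degree, it is classical that the number of sets need not grow with $m$ [17, 24]. Such exactness does not control the relative variance uniformly in $m$. The closest earlier work concerns permutation-invariant integrands. Weimar studied their approximation from general linear functionals [26] and proved an integration lower bound that grows with $m$ for an unweighted Korobov class [27]. Nuyens, Suryanarayana and Weimar [18, 19] obtained dimension-free integration bounds for periodic kernels of Korobov type, under conditions on the kernel parameters. In terms of the eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$ defined in Section 2.3, their condition for a dimension-free Monte Carlo rate is $\sum_i\gamma_i<1$. Our analysis also meets the determinantal asymptotics of permanents, studied in [10, 14, 16, 21, 23], and uses a permanent inequality of Han and Niles-Weed [9].

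The article makes three contributions, all for product kernels and product measures.

*First*, we bound the required number of sets independently of $m$ whenever $\gamma_1<1$ (Theorem 1). This holds for non-negative kernels, including Gaussian and Matérn kernels with any length-scale. The proof combines established averaging and sampling arguments with a change of measure by the kernel mean.

*Second*, we determine the exact limit of the optimal relative variance as $m\to\infty$, for every $J$ and with unrestricted generators and weights (Theorem 2). The limit is always a cubature problem for a Gaussian kernel, whose squared length-scales are $1/\gamma_i-1$. The theorem also shows that the condition $\gamma_1<1$ is necessary.

*Third*, for kernels of Sobolev order $r$ we find the exact order of the least $N^{1/m}$ (Theorems 3 and 4). It is $m^{1/(2r)}$ for a fixed number of sets and $m^{2/(4r+1)}$ for non-negative weights, although sparse grids keep it bounded.

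The second and third contributions are the main ones, and we know of no earlier result of either kind.

Section 2 fixes notation and reduces the problem to permutation-invariant integration. Sections 3, 4 and 5 prove the three results in turn. Section 6 gives examples in closed form, and Section 7 lists what remains open.

## 2 Background

This section recalls Bayesian cubature on fully symmetric sets and describes the models to be studied. Throughout, $C$ denotes a positive constant that may change from line to line and never depends on $m$.

### 2.1 Standard Bayesian Cubature

Let the prior have mean zero and kernel $k$, with reproducing kernel Hilbert space $\mathcal H(k)$. Write $k_\nu(x)=\int k(x,x')\,\mathrm d\nu(x')$ and $k_{\nu,\nu}=I(k_\nu)$. Given evaluations at $x^1,\dots,x^N$, the posterior variance of the integral is
$$\sigma_N^2=\min_{v\in\mathbb R^N}\Big(k_{\nu,\nu}-2\sum_i v_ik_\nu(x^i)+\sum_{i,j}v_iv_jk(x^i,x^j)\Big).\tag{1}$$
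The minimiser is the vector of Bayesian cubature weights. The bracket is the squared worst case error, over the unit ball of $\mathcal H(k)$, of the rule with weights $v$ [2].

The *relative error* of a rule is its worst case error divided by $k_{\nu,\nu}^{1/2}$. This normalisation is needed in high dimension, because $k_{\nu,\nu}$ is itself exponentially small for common kernels.

### 2.2 Fully Symmetric Sets

For a *generator vector* $\lambda\in\mathbb R^m$, let $[\lambda]$ be its orbit under permutations and sign changes of the coordinates. A rule is *fully symmetric* if its points form a union of such sets and its weights are constant on each.

Suppose that $M$, $\nu$ and $k$ are invariant under these maps and that the point set is $\bigcup_{\lambda\in\Lambda}[\lambda]$. Then the minimum in (1) is attained by a fully symmetric rule [11; 12, Theorem 1]. We put
$$\varepsilon(\Lambda):=\frac{\sigma_N}{k_{\nu,\nu}^{1/2}},\qquad \varepsilon_m(J):=\inf_{\#\Lambda\le J}\varepsilon(\Lambda).$$

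### 2.3 Product Models

Let $T=-T$ be an interval, and let
$$M=T^m,\qquad \nu=\nu_1^{\otimes m},\qquad k(x,x')=\prod_{i=1}^m c(x_i,x_i').$$
The following is assumed throughout.

**Assumption 1.** The probability measure $\nu_1$ is symmetric and has full support in $T$. The kernel $c$ is bounded, continuous and positive semidefinite, and $c(-s,-t)=c(s,t)$. The even functions in $\mathcal H(c)$ form an infinite-dimensional space. The kernel mean $h(s):=\int c(s,t)\,\mathrm d\nu_1(t)$ is positive, and $\int c(s,s)/h(s)\,\mathrm d\nu_1(s)<\infty$.

Rescaling $c$ does not affect relative errors, so we take $\int h\,\mathrm d\nu_1=1$. Define a probability measure and a kernel by
$$\mathrm d\rho:=h\,\mathrm d\nu_1,\qquad \kappa(s,t):=\frac{c(s,t)+c(s,-t)}{2h(s)h(t)}.$$
The space $H:=\mathcal H(\kappa)$ consists of the quotients $f/h$ with $f\in\mathcal H(c)$ even. Since $\int\kappa(s,t)\,\mathrm d\rho(t)=1$, the constant $1$ is a unit vector of $H$ and $\langle f,1\rangle=\int f\,\mathrm d\rho$. Let $H_0$ be its orthogonal complement.

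The embedding of $H$ in $L^2(\rho)$ is injective and Hilbert–Schmidt. Hence $H_0$ has an orthonormal basis $(e_i)$, orthogonal also in $L^2(\rho)$, such that
$$\int\kappa(s,t)e_i(t)\,\mathrm d\rho(t)=\gamma_ie_i(s),\qquad \gamma_1\ge\gamma_2\ge\cdots>0,\qquad \sum_i\gamma_i<\infty.\tag{2}$$
We use this basis to identify $H_0$ with the square-summable sequences. The vector $g(s):=(e_i(s))_i\in H_0$ then satisfies $u(s)=\langle u,g(s)\rangle$ for $u\in H_0$, and
$$\kappa(s,t)=1+\langle g(s),g(t)\rangle,\qquad \int g\,\mathrm d\rho=0,\qquad \int gg^{\mathsf T}\mathrm d\rho=\Gamma:=\operatorname{diag}(\gamma_i).$$

**Lemma 1.** *If $c\ge0$, then $\gamma_1<1$.*

*Proof.* By (2),
$$(1-\gamma_1)\int e_1^2\,\mathrm d\rho=\frac12\iint\kappa(s,t)\big(e_1(s)-e_1(t)\big)^2\mathrm d\rho(s)\,\mathrm d\rho(t).$$
The kernel $\kappa$ is non-negative, and it is positive near the diagonal because $\kappa(s,s)\ge1$. If the right side vanished, $e_1$ would be locally constant and hence constant. This is impossible for a unit vector of $H_0$. ∎

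Let $H_m$ be the space of permutation-invariant functions in $H^{\otimes m}$. Its kernel is the normalised permanent
$$\kappa_m(x,x')=\frac1{m!}\operatorname{per}\big[\kappa(x_i,x_j')\big]_{i,j=1}^m,$$
and the constant $1$ represents integration against $\rho^{\otimes m}$.

**Lemma 2.** *The fully symmetric rule*
$$\sum_{j=1}^J\frac{w_j}{k_\nu(\lambda^j)\,\#[\lambda^j]}\sum_{x\in[\lambda^j]}f^\dagger(x)\tag{3}$$
*has relative error $\|1-\sum_jw_j\kappa_m(\cdot,\lambda^j)\|_{H_m}$.*

*Proof.* We have $k_{\nu,\nu}=1$, and $k_\nu(x)=\prod_ih(x_i)$ is constant on fully symmetric sets. For $x\in[\lambda]$, average $k(x,x')$ over $x'\in[\lambda']$, first over signs and then over permutations. The result is $\kappa_m(\lambda,\lambda')k_\nu(\lambda)k_\nu(\lambda')$. Thus both quantities have square
$$1-2\sum_jw_j+\sum_{i,j}w_iw_j\kappa_m(\lambda^i,\lambda^j).\tag{4}$$
∎

Fully symmetric cubature with $J$ sets is therefore equivalent to $J$-point cubature for $\rho^{\otimes m}$ on $H_m$, with weights of the same signs.

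Two further hypotheses will be invoked where needed.

**Assumption 2.** The space $H$ has a dense linear subspace $U$ that contains $1$ and is closed under pointwise products.

**The Sobolev model of order $r>1/2$.** Here $T=[-1,1]$, the density of $\nu_1$ lies between two positive constants, $c\ge0$, and $\mathcal H(c)$ equals $W_2^r(T)$ with an equivalent norm.

Matérn kernels of smoothness $r-1/2$ are examples. Since $W_2^r(T)$ is an algebra containing $h$ and $1/h$, the space $H$ is then the even part of $W_2^r(T)$, with an equivalent norm. In particular, Assumption 2 holds with $U=H$, we have $\|uv\|\le C\|u\|\|v\|$, and $\gamma_i\asymp i^{-2r}$.

## 3 Dimension-Free Bounds

This section shows that a spectral gap keeps the number of sets bounded.

We use the following theorem of Dolbeault, Krieg and Ullrich [3, Theorem 1]. Let a separable reproducing kernel Hilbert space have a kernel of finite trace with respect to some measure, with eigenvalues $\tau_1\ge\tau_2\ge\cdots$. Then some linear algorithm using $bn$ function values approximates the unit ball in $L^2$ with squared error at most $n^{-1}\sum_{l>n}\tau_l$. Here $b\in\mathbb N$ is a universal constant.

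For $0<p\le1$ put $Z_p:=\prod_i(1-\gamma_i^p)^{-1}$.

**Theorem 1.** *Suppose that $\gamma_1<1$, so that $Z_1<\infty$. The following hold for every $m$.*

(a) *If $\Lambda$ consists of $J$ independent draws from $\rho^{\otimes m}$, then*
$$\mathbb E\,\varepsilon(\Lambda)^2\le\frac{Z_1-1}{J+Z_1-1}.$$

(b) *If $p<1$ and $\sum_i\gamma_i^p<\infty$, then $\varepsilon_m(bn)^2\le\frac p{1-p}(Z_p/n)^{1/p}$ for all $n$.*

*Proof.* Symmetrise and normalise the $m$-fold tensor products of $1,e_1,e_2,\dots$. This gives an orthonormal basis of $H_m$ that is orthogonal in $L^2(\rho^{\otimes m})$. The eigenvalues $\tau_l$ of $\kappa_m$ are therefore the numbers $\prod_i\gamma_i^{\alpha_i}$ with $|\alpha|\le m$, and $\sum_l\tau_l^p\le Z_p$.

In (a), we have $\mathbb E\,\kappa_m(\lambda^j,\lambda^j)\le Z_1$ and $\mathbb E\,\kappa_m(\lambda^i,\lambda^j)=1$ for $i\ne j$. The claim follows on inserting $w_j=1/(J+Z_1-1)$ in (4).

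In (b), we have $\tau_l\le(Z_p/l)^{1/p}$, so that $n^{-1}\sum_{l>n}\tau_l\le\frac p{1-p}(Z_p/n)^{1/p}$. Integrating the approximation from [3] gives a cubature rule whose error is at most the $L^2$ error. ∎

**Remark 1.** In the Sobolev model, part (b) gives $\sup_m\varepsilon_m(J)=\mathcal O(J^{-r+\delta})$ for every $\delta>0$. The exponent $r$ is optimal already for $m=1$.

## 4 The High-Dimensional Limit

We first describe the limiting problem, then find the limit of a single fully symmetric set, and finally prove that the optimal errors converge.

### 4.1 Gaussian Kernels and Fock Space

In this subsection $(\gamma_i)$ may be any summable non-increasing sequence in $(0,1)$. Consider the standard normal measure on $\mathbb R^d$ and the kernel
$$G(y,y')=\exp\Big(-\sum_{i=1}^d\frac{(y_i-y_i')^2}{2\ell_i^2}\Big),\qquad \ell_i^2=\frac1{\gamma_i}-1.\tag{5}$$
Let $\eta_d(J)$ be the infimum of the relative error of Bayesian cubature for this model over all sets of $J$ points. No symmetry is imposed.

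The Fock space $\mathcal F$ [1] consists of the power series $F=\sum_\alpha F_\alpha z^\alpha$ in $z=(z_1,z_2,\dots)$ with $\|F\|^2:=\sum_\alpha\alpha!\,F_\alpha^2<\infty$. Homogeneous components of different degrees are orthogonal, and multiplication of components of fixed degrees is continuous. Moreover,
$$\Big\langle\prod_{i=1}^l(v^i\cdot z),\prod_{i=1}^l(u^i\cdot z)\Big\rangle=\operatorname{per}\big[\langle v^i,u^j\rangle\big].\tag{6}$$
For series in $d$ variables, $\|F\|^2=\pi^{-d}\int_{\mathbb C^d}|F(z)|^2e^{-|z|^2}\mathrm dz$.

Put
$$q(z)=\frac12\sum_i\gamma_iz_i^2,\qquad q_d(z)=\frac12\sum_{i\le d}\gamma_iz_i^2,\qquad \Psi(a)=e^{a\cdot z-q(z)}.$$
For fixed $J$, let $\mathcal E_d$ be the set of sums $\sum_{j=1}^Jw_je^{a^j\cdot z}$ with $w_j\in\mathbb R$ and $a^j\in\mathbb R^d$.

Part (a) of the next lemma is a form of the transference between Gaussian and Hermite kernels in [7, Theorem 4.3]. Part (c) uses the Hilbert–Schmidt interpretation of squared kernels from [6].

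**Lemma 3.**

(a) *We have $\eta_d(J)=\inf_{E\in\mathcal E_d}\|1-Ee^{-q_d}\|$.*

(b) *As $d\to\infty$, $\eta_d(J)$ increases to*
$$\eta(J):=\inf\Big\|1-\sum_{j=1}^Jw_j\Psi(a^j)\Big\|,$$
*the infimum being over real $w_j$ and finitely supported $a^j$. Moreover, $\eta(1)^2=1-\prod_i(1-\gamma_i^2)^{1/2}$.*

(c) *We have $\eta_1(J)\ge\omega^J$, where $\omega=\gamma_1/\big(1+\sqrt{1-\gamma_1^2}\big)$.*

*Proof.* (a) In one variable, Mehler's formula reads
$$\big\langle e^{az-\gamma z^2/2},e^{a'z-\gamma z^2/2}\big\rangle=\frac1{\sqrt{1-\gamma^2}}\exp\Big(-\frac{(a-a')^2}{2(1-\gamma^2)}+\frac{a^2+a'^2}{2(1+\gamma)}\Big).\tag{7}$$
The kernel (5) has kernel mean $G_1(y)=\sqrt{1-\gamma}\,e^{-\gamma y^2/2}$ and prior variance $G_0=\sqrt{(1-\gamma)/(1+\gamma)}$. With $a=\sqrt{\gamma(1+\gamma)}\,y$, and likewise for $a'$, expression (7) equals $G_0G(y,y')/(G_1(y)G_1(y'))$. This identity tensorises. Now divide (1) by $G_0$ and substitute $w_j=v_jG_1(y^j)/G_0$.

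(b) Setting variables to zero is an orthogonal projection that fixes $1$. Hence $\eta_d\le\eta_{d+1}\le\eta$. Conversely, let $F=Ee^{-q_d}$ with $E\in\mathcal E_d$ and $\|1-F\|\le1$. By (7),
$$\|Ee^{-q}-F\|^2=\|F\|^2\,\|e^{q_d-q}-1\|^2\le4\Big(\prod_{i>d}(1-\gamma_i^2)^{-1/2}-1\Big),$$
which tends to zero as $d\to\infty$. For $J=1$, optimising the weight gives the squared error $1-\|\Psi(a)\|^{-2}$. By (7) this is least at $a=0$.

(c) Let $\phi$ be a feature map of the Gaussian kernel with squared length-scale $2\ell_1^2$, whose square is $G$. The worst case error of a $J$-point rule is the Hilbert–Schmidt distance between $\mathbb E[\phi(y)\otimes\phi(y)]$, with $y$ standard normal, and an operator of rank at most $J$. The eigenvalues of the first operator are proportional to $\omega^n$, $n\ge0$, where $\omega+\omega^{-1}=2+2\ell_1^2$ [22, Section 4.3.1]. The claim follows from the Eckart–Young theorem. ∎

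Optimal weights may be unbounded, and optimal points may collide or escape to infinity. The next lemma shows that such behaviour gains nothing. Let $\overline{\mathcal E}_d$ be the closure of $\mathcal E_d$ under coefficientwise convergence of formal power series.

**Lemma 4.** *Every $E\in\overline{\mathcal E}_d$ satisfies $\|1-Ee^{-q_d}\|\ge\eta_d(J)$.*

*Proof.* Let $E_n(z)=\int e^{x\cdot z}\mathrm dQ_n(x)$ tend to $E$ coefficientwise, where the signed measure $Q_n$ is carried by $x^1_n,\dots,x^J_n$. Then every moment of $Q_n$ converges. Pass to a subsequence along which each $x_n^j$ either stays bounded or tends to infinity.

Multiply $Q_n$ by $\prod_j(1-x\cdot x_n^j/|x_n^j|^2)$, where the product runs over the escaping points. This removes those points. It leaves the limits of the moments unchanged, because the multiplier has degree at most $J$ and tends to $1$ coefficientwise. We may thus assume that all points lie in a fixed cube $[-B,B]^d$.

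For each $i$, interpolate $t\mapsto e^{tz_i}$ at the distinct $i$th coordinates of the points. By the Hermite–Genocchi formula, a divided difference of order $l$ has modulus at most $|z_i|^le^{B|z_i|}/l!$. So the interpolant has degree less than $J$ and coefficients bounded by $Ce^{(B+1)|z_i|}$. The product of the $d$ interpolants agrees with $e^{x\cdot z}$ on the support of $Q_n$. Since each moment of $Q_n$ is bounded in $n$,
$$|E_n(z)|\le C\exp\Big((B+1)\sum_i|z_i|\Big),\qquad z\in\mathbb C^d,$$
uniformly in $n$. By Montel's theorem, $E_n\to E$ pointwise.

Finally, $|e^{-q_d(z)}|^2\le e^{\gamma_1|z|^2}$ and $\gamma_1<1$. Dominated convergence gives $E_ne^{-q_d}\to Ee^{-q_d}$ in $\mathcal F$, and Lemma 3(a) applies. ∎

### 4.2 The Limit of a Fully Symmetric Set

We return to the eigenvalues in (2). For $\lambda\in T^m$ put
$$a_m(\lambda)=\frac1{\sqrt m}\sum_ig(\lambda_i),\qquad \Gamma_m(\lambda)=\frac1m\sum_ig(\lambda_i)g(\lambda_i)^{\mathsf T}.$$
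A sequence of generator vectors, one in each dimension, has *profile* $a\in H_0$ if
$$a_m(\lambda)\to a,\qquad \Gamma_m(\lambda)\to\Gamma\ \text{ in trace norm},\qquad m^{-1/2}\max_i\|g(\lambda_i)\|\to0.$$

Let $s_l(\lambda)\in\mathcal F$ be the $l$th elementary symmetric polynomial in the linear forms $m^{-1/2}g(\lambda_i)\cdot z$, and define
$$\Psi_m(\lambda)=\sum_{l=0}^m\theta_{m,l}^{1/2}s_l(\lambda),\qquad \theta_{m,l}=\frac{m^l(m-l)!}{m!}.$$
Expanding the permanent and using (6) gives, for $t>0$,
$$\frac1{m!}\operatorname{per}\big[1+t\langle g(\lambda_i),g(\lambda_j')\rangle\big]=\sum_{l=0}^mt^l\theta_{m,l}\langle s_l(\lambda),s_l(\lambda')\rangle.\tag{8}$$
In particular, $\kappa_m(\lambda,\lambda')=\langle\Psi_m(\lambda),\Psi_m(\lambda')\rangle$. By (4), the relative error of the rule (3) is
$$\Big\|1-\sum_jw_j\Psi_m(\lambda^j)\Big\|_{\mathcal F}.\tag{9}$$

The expansion is the one familiar from limit theorems for symmetric statistics [5, 10]. For $a=0$, the next lemma yields a determinantal limit of the type found in [14, 16, 21, 23].

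**Lemma 5.** *Suppose that $\gamma_1<1$. Every $a\in H_0$ is the profile of some sequence, and $\Psi_m(\lambda)\to\Psi(a)$ in $\mathcal F$ along every such sequence.*

*Proof.* *Existence.* Draw the $\lambda_i$ independently from $\rho$. As $\int\|g\|^2\mathrm d\rho<\infty$, the second and third conditions hold in probability. By the central limit theorem in Hilbert space, $a_m(\lambda)$ converges in law to $\mathrm N(0,\Gamma)$, which has full support in $H_0$. So for any tolerance and all large $m$, the three conditions hold within that tolerance with positive probability. Let the tolerance decrease slowly to zero.

*Fixed degree.* Let $p_l$ be the $l$th power sum of the linear forms. Then $p_1=a_m(\lambda)\cdot z\to a\cdot z$ and $p_2=z^{\mathsf T}\Gamma_m(\lambda)z\to2q$ in $\mathcal F$. For $l\ge3$, (6) gives
$$\|p_l\|\le\sqrt{l!}\;\operatorname{tr}\Gamma_m(\lambda)\,\big(m^{-1/2}\max_i\|g(\lambda_i)\|\big)^{l-2}\to0.$$
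Newton's identities state that $\sum_ls_l=\exp(p_1-p_2/2+p_3/3-\cdots)$ degree by degree. Since $\theta_{m,l}\to1$, each homogeneous component of $\Psi_m(\lambda)$ tends to that of $\Psi(a)$.

*Tail.* Fix $t>1$ and $\delta>0$ with $t\gamma_1<1-\delta$. It suffices to bound (8) for $\lambda'=\lambda$ uniformly in $m$, since the components of degree above $L$ then have total squared norm $\mathcal O(t^{-L})$.

We use the inequality of [9], with its short proof. Let $A$ be the matrix in (8), let $\beta_0\ge\beta_1\ge\cdots$ be the eigenvalues of $A/m$, and let $\xi$ be a circular complex Gaussian vector with covariance $A$. Wick's formula and the inequality of arithmetic and geometric means give
$$\operatorname{per}A=\mathbb E\prod_i|\xi_i|^2\le\mathbb E\Big(\frac1m\sum_i|\xi_i|^2\Big)^m=m!\sum_{|\alpha|=m}\beta^\alpha.$$
The last step holds because $m^{-1}\sum_i|\xi_i|^2$ is a sum of independent exponential variables with means $\beta_j$.

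The non-zero $\beta_j$ are also the non-zero eigenvalues of
$$\begin{bmatrix}1&u^{\mathsf T}\\u&t\Gamma_m(\lambda)\end{bmatrix},\qquad u=\sqrt{t/m}\;a_m(\lambda).$$
For large $m$ the lower right block has norm at most $1-\delta$. The min–max principle, the inequality $2x\langle u,y\rangle\le x^2\|u\|^2/\delta+\delta\|y\|^2$ and a comparison of traces give
$$1\le\beta_0\le1+\|u\|^2/\delta,\qquad \beta_1\le1-\delta,\qquad \sum_{j\ge1}\beta_j\le t\operatorname{tr}\Gamma_m(\lambda).$$
Therefore
$$\frac{\operatorname{per}A}{m!}\le\beta_0^m\prod_{j\ge1}(1-\beta_j)^{-1}\le\exp\Big(\frac t\delta\big(\|a_m(\lambda)\|^2+\operatorname{tr}\Gamma_m(\lambda)\big)\Big),$$
which is bounded. ∎

### 4.3 Convergence of the Optimal Errors

We can now prove the main result of this section. Its lower bound has to cover all generator vectors, including those without a profile.

**Theorem 2.** *Suppose that Assumption 2 holds, and fix $J\ge1$. Then*
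$$\lim_{m\to\infty}\varepsilon_m(J)=\begin{cases}\eta(J)&\text{if }\gamma_1<1,\\1&\text{if }\gamma_1\ge1.\end{cases}$$
*In particular, if $\gamma_1<1$, then*
$$\lim_{m\to\infty}\varepsilon_m(1)^2=1-\prod_{i=1}^\infty(1-\gamma_i^2)^{1/2}.\tag{10}$$

*Proof.* If $\gamma_1<1$, then Lemma 5 and (9) give $\limsup_m\varepsilon_m(J)\le\eta(J)$. In all cases $\varepsilon_m(J)\le1$.

It remains to bound $\epsilon:=\liminf_m\varepsilon_m(J)$ from below. Along a subsequence, choose generators and weights such that $R_m:=1-\sum_jw_j\kappa_m(\cdot,\lambda^j)$ satisfies $\|R_m\|\to\epsilon$.

*Step 1: almost orthonormal test functions.* Fix $d$ and orthonormal $u_1,\dots,u_d\in U\cap H_0$. Write $u=(u_1,\dots,u_d)$ and put
$$S(x)=m^{-1/2}\sum_iu(x_i),\qquad \tilde q(z)=\frac12\int(z\cdot u)^2\,\mathrm d\rho.$$
By Assumption 2, $\phi_z:=\exp(m^{-1/2}z\cdot u)$ is a formal power series with coefficients in $H$. Also $e^{z\cdot S(x)}=\prod_i\phi_z(x_i)$. Using $\langle f,1\rangle=\int f\,\mathrm d\rho$, we find that, coefficientwise,
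$$\langle e^{z\cdot S},e^{z'\cdot S}\rangle_{H_m}=\langle\phi_z,\phi_{z'}\rangle^m=\Big(1+\frac{z\cdot z'+\tilde q(z)+\tilde q(z')}m+\mathcal O(m^{-3/2})\Big)^m\to e^{z\cdot z'+\tilde q(z)+\tilde q(z')}.$$
Define $f_\alpha\in H_m$ by
$$\sum_\alpha f_\alpha\frac{z^\alpha}{\sqrt{\alpha!}}=e^{z\cdot S-\tilde q(z)}.$$
Then $f_0=1$ and $\langle f_\alpha,f_{\alpha'}\rangle\to\delta_{\alpha\alpha'}$.

*Step 2: passing to the limit.* Along a further subsequence, $\langle R_m,f_\alpha\rangle$ tends to some $b_\alpha$ for every $\alpha$. Testing $R_m$ against finite sums $\sum b_\alpha f_\alpha$ shows that $\sum_\alpha b_\alpha^2\le\epsilon^2$. Since $\sum_jw_jf_\alpha(\lambda^j)=\langle1-R_m,f_\alpha\rangle$, we have, coefficientwise,
$$e^{-\tilde q(z)}\sum_jw_je^{z\cdot S(\lambda^j)}\to F:=1-\sum_\alpha b_\alpha\frac{z^\alpha}{\sqrt{\alpha!}}.$$
Thus $\|1-F\|\le\epsilon$ and $Fe^{\tilde q}\in\overline{\mathcal E}_d$.

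The space $U\cap H_0$ is dense in $H_0$. By the Gram–Schmidt process we may let $u_i\to e_i$, and then $\tilde q\to q_d$. Under coefficientwise convergence the ball $\{F:\|1-F\|\le\epsilon\}$ is compact and $\overline{\mathcal E}_d$ is closed. Hence some $F$ satisfies
$$\|1-F\|\le\epsilon,\qquad Fe^{q_d}\in\overline{\mathcal E}_d.\tag{11}$$

*Step 3: conclusion.* If $\gamma_1<1$, then (11) and Lemma 4 give $\epsilon\ge\eta_d(J)$ for every $d$. So $\epsilon\ge\eta(J)$.

If $\gamma_1\ge1$, take $d=1$ and any $\gamma\in(0,1)$. The substitution $z\mapsto\sqrt{\gamma/\gamma_1}\,z$ is a contraction of $\mathcal F$ that fixes $1$ and preserves $\overline{\mathcal E}_1$. So (11) also holds with $\gamma$ in place of $\gamma_1$. Lemmas 4 and 3(c) give
$$\epsilon\ge\Big(\frac{\gamma}{1+\sqrt{1-\gamma^2}}\Big)^J,$$
and the right side tends to $1$ as $\gamma\to1$. ∎

**Corollary 1.** *Under Assumption 2, the number of fully symmetric sets needed for a given relative error in $(0,1)$ is bounded in $m$ if and only if $\gamma_1<1$.*

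*Proof.* Combine Theorems 1(a) and 2. ∎

**Remark 2.** The proofs in Sections 3 and 4 do not use the evenness of $\kappa$. With $\kappa(s,t)=c(s,t)/(h(s)h(t))$ they apply to the integration of permutation-invariant functions. For the fully permutation-invariant periodic spaces of [18, 19], trigonometric polynomials verify Assumption 2. Strong polynomial tractability therefore holds in those spaces exactly when $\gamma_1<1$.

**Remark 3.** Assumption 2 cannot be omitted. Take the uniform measure on $[-1,1]$ and $c(s,t)=1+\sum_{n\text{ odd}}n^{-2}\cos(\pi ns)\cos(\pi nt)$. Then $g(1/2)=0$, so the generator vector $(1/2,\dots,1/2)$ gives zero error in every dimension.

## 5 The Number of Points

This section determines how many points are needed when the sets are few or the weights are non-negative. We work in the Sobolev model of order $r$ throughout.

### 5.1 Lower Bounds

Suppose that the rule (3) has relative error $\varepsilon$, and that $f\in H_m$ satisfies $\sum_jw_jf(\lambda^j)\le0$. Then $R=1-\sum_jw_j\kappa_m(\cdot,\lambda^j)$ satisfies $\langle R,f\rangle\ge\langle1,f\rangle$, and so
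$$\varepsilon^2=\|R\|^2\ge2\langle R,f\rangle-\|f\|^2\ge1-\|f-1\|^2.\tag{12}$$
Two lemmas provide suitable functions $f$. The first shows that some generator vector must have its coordinates distributed almost exactly as $\rho$, up to sign.

**Lemma 6.** *If $\#\Lambda=J$ and $\|a_m(\lambda)\|\ge L>0$ for all $\lambda\in\Lambda$, then $1-\varepsilon(\Lambda)^2\le CJ^2/L^2$. The constant depends only on $c$ and $\nu_1$.*

*Proof.* Let $v$ lie in the unit ball of the complexification of $H_0$. Since $H$ is an algebra, $\|e^{v/\sqrt m}-1-v/\sqrt m\|\le C/m$. Also $\|1+v/\sqrt m\|^2\le1+1/m$. Hence
$$\big\|(e^{v/\sqrt m})^{\otimes m}\big\|\le(1+C/m)^m\le e^C.$$

Put $u_j=a_m(\lambda^j)/\|a_m(\lambda^j)\|$ and $S_j(x)=m^{-1/2}\sum_iu_j(x_i)$. Take any $l$ of the indices and let $v=\sum_j\zeta_ju_j$, summed over these indices. The product of the corresponding $S_j$ is the coefficient of $\prod_j\zeta_j$ in $(e^{v/\sqrt m})^{\otimes m}$. Cauchy's formula on the torus $|\zeta_j|=1/l$ bounds its norm by $Cl^l$.

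The function $f=\prod_j\big(1-S_j/\|a_m(\lambda^j)\|\big)$ vanishes on $\Lambda$, and
$$\|f-1\|\le C\sum_{l=1}^J\binom Jl\frac{l^l}{L^l}\le C\sum_{l\ge1}\Big(\frac{eJ}L\Big)^l.$$
If $L\ge2eJ$, the claim follows from (12). Otherwise it is trivial. ∎

The second lemma shows that the generator vector of a small set is far from having this distribution.

**Lemma 7.** *For every $N\ge1$ there is $V\in H_m$ with $\|V\|\le CN^{(2r+1/2)/m}/m$ such that $\#[\lambda]\le N$ implies*
$$V(\lambda)\ge1\qquad\text{and}\qquad\|a_m(\lambda)\|^2\ge\frac{m}{CN^{2r/m}}.$$
*The constant depends only on $c$ and $\nu_1$.*

*Proof.* Let the distinct values of $|\lambda_i|$ have relative frequencies $\pi_1,\pi_2,\dots$. Then
$$N\ge\frac{m!}{\prod_j(m\pi_j)!}\ge e^{-m}\prod_j\pi_j^{-m\pi_j}\ge\Big(e\sum_j\pi_j^2\Big)^{-m},\tag{13}$$
where the last step is the weighted inequality of arithmetic and geometric means.

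Fix a smooth even $\varphi\ge0$, supported in $[-1,1]$, whose integer translates sum to one. For $n\in\mathbb N$ and $l=0,\dots,n$ put
$$\phi_l(s)=\varphi(n|s|-l),\qquad \bar\phi_l=\int\phi_l\,\mathrm d\rho,\qquad v_l=\phi_l-\bar\phi_l\in H_0,$$
and define
$$V(x)=n\sum_l\Big(\frac1m\sum_iv_l(x_i)\Big)^2=\frac nm\sum_l\langle v_l,a_m(x)\rangle^2.$$

The $\phi_l$ sum to one and at most two are non-zero at any point. Hence $\sum_l\phi_l^2\ge1/2$. Also $\sum_l\bar\phi_l^2\le\max_l\bar\phi_l\le C/n$. Using $(x-y)^2\ge x^2/2-y^2$, discarding non-negative cross terms and applying (13), we obtain
$$V(\lambda)\ge\frac n4\sum_j\pi_j^2-C\ge\frac{n}{4eN^{1/m}}-C.$$
This is at least $1$ if $n=\lceil C_1N^{1/m}\rceil$ with $C_1$ large enough. Fix this $n$.

We have $\|\sum_lb_l\phi_l\|^2\le Cn^{2r-1}\sum_lb_l^2$ for all real $b_l$. This follows by differentiation for integer Sobolev orders, and by interpolation for the others. Since $v_l$ is the projection of $\phi_l$ on $H_0$, the Gram matrix of the $v_l$ has operator norm at most $Cn^{2r-1}$. Thus
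$$1\le V(\lambda)\le\frac{Cn^{2r}}m\|a_m(\lambda)\|^2,$$
which gives the bound on $a_m(\lambda)$.

To bound $\|V\|$, let $B(s,t)=\sum_lv_l(s)v_l(t)$ and write
$$V(x)=\frac n{m^2}\Big(2\sum_{i<j}B(x_i,x_j)+\sum_iB(x_i,x_i)\Big).$$
The terms of the first sum are orthogonal, because $B\in H_0\otimes H_0$. The norm of each is the Frobenius norm of the Gram matrix, which is at most $Cn^{2r-1/2}$. The function $s\mapsto B(s,s)$ has $j$th derivative $\mathcal O(n^j)$ for each $j\ge0$, so its norm is at most $Cn^r\le Cn^{2r-1/2}$. Altogether $\|V\|\le Cn^{2r+1/2}/m$. ∎

**Theorem 3.** *Let a fully symmetric rule use $J$ sets and $N$ points and have relative error $\varepsilon$. Then*
$$1-\varepsilon^2\le C\,\frac{J^2N^{2r/m}}m.\tag{14}$$
*If its weights are non-negative, then also*
$$1-\varepsilon^2\le C\,\frac{N^{(4r+1)/m}}{m^2}.\tag{15}$$
*The constants depend only on $c$ and $\nu_1$.*

*Proof.* Lemmas 6 and 7 give (14). For (15), apply (12) to $f=1-V$, which is non-positive at every generator vector. ∎

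**Remark 4.** The measure used in Theorem 1(a) matters. If $h$ is not constant, then $\int g\,\mathrm d\nu_1\ne0$, since $H$ is dense in the even continuous functions. By Chebyshev's inequality, a generator vector drawn from $\nu$ then has $\|a_m(\lambda)\|\ge\sqrt m/C$ with probability $1-\mathcal O(1/m)$. By Lemma 6, $o(\sqrt m)$ such draws remove a fraction of the prior variance that tends to zero in probability. Random generators should instead be drawn from $\nu$ weighted by the kernel mean.

### 5.2 Matching Constructions

All our constructions start from a stratified random rule in one variable, in the spirit of Haber [8].

**Lemma 8.** *Let $\tilde\rho\le2\rho$ be a probability measure and let $n\in\mathbb N$. There is a random probability measure $Q$ with at most $Cn$ atoms such that $\xi:=\int g\,\mathrm d(Q-\tilde\rho)$ satisfies*
$$\|\xi\|\le Cn^{-r}\qquad\text{and}\qquad\mathbb E\,e^{\langle f,\xi\rangle}\le\exp\big(Cn^{-2r-1}\|f\|^2\big)\quad\text{for all }f\in H_0.$$

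*Proof.* Divide $T$ into $n$ closed intervals $D$ of equal length. Consider the non-negative measures on $D$ whose moments up to degree $\lceil r\rceil$ agree with those of $\tilde\rho|_D$. They form a compact, convex, metrisable set whose extreme points have at most $\lceil r\rceil+1$ atoms [28]. By Choquet's theorem, $\tilde\rho|_D$ is the mean of a random extreme point $Q_D$. Take these independent and put $Q=\sum_DQ_D$.

Let $|f|_{r,D}$ be the Sobolev–Slobodeckij seminorm on $D$, so that $\sum_D|f|_{r,D}^2\le C\|f\|^2$. By the Bramble–Hilbert lemma [4] and the Sobolev embedding, $f$ is uniformly within $Cn^{1/2-r}|f|_{r,D}$ of a polynomial of degree less than $\lceil r\rceil$ on $D$. Since $\tilde\rho(D)\le C/n$, the variables $\int f\,\mathrm d(Q_D-\tilde\rho|_D)$ are bounded by $Cn^{-r-1/2}|f|_{r,D}$.

These variables are independent and centred, and their sum is $\langle f,\xi\rangle$. The Cauchy–Schwarz inequality gives the first claim and Hoeffding's lemma the second. ∎

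Fix $\varepsilon\in(0,1)$. Let $N_m$ be the least number of points in a fully symmetric rule with relative error at most $\varepsilon$. Let $N_m^+$ be the same minimum over rules with non-negative weights, and $N_m(J)$ the minimum over rules with at most $J$ sets. Part (a) below is a standard sparse grid estimate [25], included for comparison.

**Theorem 4.** *As $m\to\infty$, with constants that may depend on $\varepsilon$ and $J$:*

(a) $N_m^{1/m}\asymp1$;

(b) $(N_m^+)^{1/m}\asymp m^{2/(4r+1)}$;

(c) $N_m(J)^{1/m}\asymp m^{1/(2r)}$ *for every fixed $J$ with $\eta(J)<\varepsilon$.*

By Theorems 1 and 2, the condition in (c) holds for all large $J$. If $\eta(J)>\varepsilon$, no admissible rule exists in high dimension.

*Proof.* The lower bound in (a) is trivial, and the others follow from Theorem 3. For the upper bounds, Lemma 2 allows us to construct rules for $\rho^{\otimes m}$ on $H_m$, or on the larger space $H^{\otimes m}$.

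(a) Let $Q_l$ be a realisation of Lemma 8 with $\tilde\rho=\rho$ and $n=2^l$. Put $\Delta_0=Q_0$ and $\Delta_l=Q_l-Q_{l-1}$. Then $\Delta_l$ has at most $C2^l$ atoms, and its norm as a functional on $H$ is at most $C2^{-rl}$. The Smolyak rule $\sum_{|\alpha|\le L}\bigotimes_i\Delta_{\alpha_i}$ has error at most
$$C^m\sum_{|\alpha|>L}2^{-r|\alpha|}\le\Big(\frac{C}{1-2^{-r/2}}\Big)^m2^{-rL/2}.$$
Its grid is permutation-invariant and has at most $C^m4^L$ points after sign changes are included. It suffices to take $L=\mathcal O(m)$.

(b) Apply Lemma 8 with $\tilde\rho=\rho$ and $n=\lceil Km^{2/(4r+1)}\rceil$, where $K$ is large enough that $\|\xi\|\le1$. The product rule $Q^{\otimes m}$ has representer $(1+\xi)^{\otimes m}$. Average $L$ independent copies of this rule. With $\xi'$ an independent copy of $\xi$, the mean squared error is
$$\frac1L\,\mathbb E(1+\|\xi\|^2)^m+\frac{L-1}L\,\mathbb E(1+\langle\xi,\xi'\rangle)^m-1.$$
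The first term is at most $2^m/L$. For the second, condition on $\xi'$ and use both parts of Lemma 8:
$$\mathbb E(1+\langle\xi,\xi'\rangle)^m\le\mathbb E\,e^{\langle m\xi',\xi\rangle}\le\exp\big(Cm^2n^{-4r-1}\big)\le\exp\big(CK^{-4r-1}\big).$$
For $K$ large and $L=\lceil2^{m+1}/\varepsilon^2\rceil$, some realisation therefore has error at most $\varepsilon$. Its weights are non-negative, and its nodes generate at most $L(Cn)^m$ points.

(c) Choose weights $w_j$ and finitely supported $a^j$ with $\|1-\sum_jw_j\Psi(a^j)\|<\varepsilon$. Let $n=n_m$ be any sequence with $n/m^{1/(2r)}\to\infty$ and $n/m\to0$. We construct, for each $a=a^j$, generator vectors with profile $a$ and at most $Cn$ distinct coordinates.

For large $m$,
$$\tilde\rho=\Big(1+m^{-1/2}\sum_i\frac{a_i}{\gamma_i}e_i\Big)\rho$$
is a probability measure bounded by $2\rho$, and $\int g\,\mathrm d\tilde\rho=a/\sqrt m$. Let $Q$ be a realisation of Lemma 8 for this measure.

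Give $\lambda$ exactly $\lfloor mQ\{s\}\rfloor$ coordinates equal to each atom $s$. Draw the remaining coordinates, at most $Cn$ of them, independently from the atoms with probabilities proportional to the fractional parts of $mQ\{s\}$. Then $\sum_ig(\lambda_i)$ has mean $m\int g\,\mathrm dQ$ and, since $g$ is bounded, total variance at most $Cn$. Hence some realisation satisfies
$$\|a_m(\lambda)-a\|\le C\sqrt m\,n^{-r}+C\sqrt{n/m}\to0.$$

It follows that $m^{-1}\sum_if(\lambda_i)\to\int f\,\mathrm d\rho$ for all $f\in H$. By uniform approximation, the same holds for every even continuous function with values in a Banach space. Applied to $gg^{\mathsf T}$, this gives $\Gamma_m(\lambda)\to\Gamma$ in trace norm. The third profile condition holds because $g$ is bounded.

By Lemma 5 and (9), $N_m(J)\le J(Cn)^m$ for all large $m$. Since $n/m^{1/(2r)}$ may tend to infinity arbitrarily slowly, the ratio $N_m(J)^{1/m}/m^{1/(2r)}$ is bounded. ∎

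**Remark 5.** The number $N_m^+$ is also the least size of a fully symmetric point set on which Bayesian cubature itself has positive weights and relative error at most $\varepsilon$. Indeed, the minimiser of (1) over non-negative weights is unique, hence fully symmetric. On its own support it is the unconstrained minimiser.

**Remark 6.** Without symmetry, positive weights need only $C^m$ points. Draw $N$ points from $\rho^{\otimes m}$ and give each point $x$ the weight $1/(Nk_\nu(x))$. The mean squared relative error is at most $N^{-1}\big(\int c(s,s)/h(s)\,\mathrm d\nu_1(s)\big)^m$. So positivity and full symmetry are each compatible with exponential growth of $N$, while together they force superexponential growth.

## 6 Examples

We evaluate the results for three models.

### 6.1 Gaussian Kernel and Gaussian Measure

Let $\nu_1$ be standard normal and let $c$ be Gaussian with a fixed length-scale $\ell$. Put $\beta=1/(1+\ell^2)$. The computation in Lemma 3(a) shows that $\rho=\mathrm N(0,1/(1+\beta))$ and that $\kappa$ is the even part of a Mehler kernel with parameter $\beta$. Thus $\gamma_i=\beta^{2i}$, and the even polynomials verify Assumption 2. By (10),
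$$\lim_{m\to\infty}\varepsilon_m(1)^2=1-\prod_{i\ge1}(1-\beta^{4i})^{1/2}.$$

For $\ell=1$ this is about $0.034$. A single fully symmetric set therefore removes over 96% of the prior variance in all sufficiently high dimensions. Also $Z_1\approx1.452$, so $45$ random sets leave on average less than 1% of it in every dimension.

For any $\ell$ we have $\log Z_p\le B/p$ with $B=\pi^2/(12\log(1/\beta))$. Taking $p=2B/\log n$ in Theorem 1(b) gives
$$\sup_m\varepsilon_m(bn)^2\le\exp\big(-(\log n)^2/(4B)\big)$$
for large $n$. Hence $\exp\big(\mathcal O(\sqrt{\log(1/\varepsilon)})\big)$ sets suffice as $\varepsilon\to0$, uniformly in $m$.

### 6.2 A Periodic Kernel

Let $\nu_1$ be uniform on $[-1,1]$ and let
$$c(s,t)=1+2\beta^2\sum_{n\ge1}n^{-2}\cos\big(\pi n(s-t)\big),\qquad\beta>0.$$
Then $h=1$ and $\gamma_n=\beta^2/n^2$, and the cosine polynomials verify Assumption 2. For $\beta<1$, Euler's product formula gives
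$$\lim_{m\to\infty}\varepsilon_m(1)^2=1-\frac{\sqrt{\sin(\pi\beta)\sinh(\pi\beta)}}{\pi\beta}.$$
For $\beta\ge1$ we have $\varepsilon_m(J)\to1$ for every $J$. The threshold is therefore $\beta=1$, whereas the condition $\sum_n\gamma_n<1$ would cover only $\beta<\sqrt6/\pi$.

### 6.3 The Exponential Kernel

Let $\nu_1$ be uniform on $[-1,1]$ and let $c(s,t)=e^{-|s-t|/\ell}$. This is a Sobolev model of order $r=1$, so $\sup_m\varepsilon_m(J)=\mathcal O(J^{-1+\delta})$ for all $\ell,\delta>0$.

Up to factors $e^{\mathcal O(m)}$, a fixed relative error requires $m^{2m/5}$ points with non-negative weights and $m^{m/2}$ points with a fixed number of sets. By (14), any rule with at most $C^m$ points needs at least a constant multiple of $\sqrt m$ sets.

## 7 Discussion

For product models with a spectral gap, the small values of $J$ reported in [12] are compatible with a fixed relative accuracy in every dimension. As $m\to\infty$, the choice of $J$ generator vectors becomes the choice of $J$ points for a Gaussian kernel, and the original model enters only through the $\gamma_i$. These results do not make high-dimensional integration cheap. For Sobolev kernels, keeping the term $J^3$ in the cost bounded makes the term $JN$ superexponential. The exception is an integrand that is itself fully symmetric, for which the rule (3) needs only $J$ evaluations.

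Three questions remain open. *First*, (14) is sharp in order for fixed $J$, but we do not know the optimal relation between $J$ and $N$ when $J$ grows with $m$. *Second*, we have not verified Assumption 2 for the Gaussian kernel with the uniform measure. For that model we obtain Theorem 1 and only the upper bound in Theorem 2. *Third*, it would be useful to identify the corresponding limits for the Bayes–Sard and multi-output methods of [12].
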